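# Spectral Subtraction and Reverse Water-Filling With Score-Scaled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling the score in the probability flow ODE lets one pre-trained diffusion model trade distortion against perception. The theory of this method assumes that the model equals the source. We ask what score scaling does when the model was trained on a population of Gaussian sources that includes attenuated copies of the one being compressed. We prove that in high dimension it performs spectral subtraction, whatever else the population contains. The nominal minimum-distortion setting $\rho=0$ is then dominated, and for image-like spectra the distortion is smallest at $\rho\approx0.816$. The same nonlinearity allows scalar schedules to carry out generalized reverse water-filling. We give explicit schedules, independent of the covariance, with which isotropic diffusion coding asymptotically attains the entire rate-distortion-perception function of a vector Gaussian source. With a model that equals the source, no such schedules exist.

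## I. Introduction

A perceptual codec is judged by its rate, its error, and the realism of its output. For a source $X\in\mathbb R^d$, the rate-distortion-perception (RDP) tradeoff [2] among these can be written as
$$
D^\star(R,P)=\inf\Big\{\tfrac1d\mathbb E\|X-\hat X\|^2:\ I(X;\hat X)\le dR,\ W_2^2(p_X,p_{\hat X})\le dP\Big\}.\tag{1}
$$

DiffC [3] compresses by transmitting an isotropically noised sample and denoising it with a diffusion model. Wang, Bi and Zhang [1] multiply the score in its decoder by $2-\rho$ and show that the scheme attains (1) for scalar Gaussian sources. For vectors, they obtain the optimal distortion-perception (DP) curve of the noisy observation by using a separate $\rho$ in each eigendirection. That curve can also be obtained by interpolating two estimators [4], whereas the single control parameter of [5] traces it only for flat spectra.

The vector RDP function requires more than a good decoder, because rate must be allocated by generalized reverse water-filling [6]. The optimal constructions in [3], [6] work explicitly in the eigenbasis, and carrying out this allocation with a pre-trained diffusion model is left open in [1].

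These analyses use a *matched* model, whose law is the source law. A pre-trained image model instead covers many sources, with different contrast and blur. The distinction matters because a scaled trajectory leaves the typical set of its source, so the model begins to attribute it to a different one. Our contributions are as follows:

- For a general class of Gaussian mixture models, we reduce the score-scaled ODE to one scalar equation (Theorem 2). Constant scaling becomes spectral subtraction (Corollary 3 and Proposition 4).
- We construct scalar encoder and decoder schedules that attain the vector Gaussian RDP function (Theorem 6). The codec is given neither eigenvectors nor eigenvalues. Shannon's reverse water-filling becomes: denoise, add noise, denoise again.
- For a matched model, we show that a scalar schedule attains the vector DP curve, but that scalar schedules cannot attain the RDP function for all covariances (Proposition 7).

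Several ingredients have precedents. Posteriors concentrate near the Kullback–Leibler projection of the data law [7], mixture codebooks are universal for lossy coding [8], and high-dimensional blind denoisers infer the noise level from their input [9]. Pre- and post-filtering around an additive noise channel is classical [10]. To our knowledge, the variance dynamics and the schedules below are new.

**Notations:** The source is $X\sim\mathcal N(\mu,\Sigma)$ with eigenvalues $\lambda_i\in(0,L]$. All operations commute with translations, so we take $\mu=0$. We write $\langle h\rangle=\frac1d\sum_ih(\lambda_i)$, and $h(\Sigma)$ applies $h$ to the eigenvalues. Matrix norms are operator norms unless marked $F$. Logarithms are natural.

## II. Background

### A. Score-Scaled Probability Flow ODE

Let $q$ be the model law and $q_s=q*\mathcal N(0,sI)$. A *schedule* is a piecewise continuous scalar function $\gamma$. A *pass* $S^\gamma_{a\to b}$ is the solution map, from $s=a$ to $s=b$, of
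$$
\frac{dy}{ds}=-\frac{\gamma(s)}2\nabla\log q_s(y).\tag{2}
$$
Either direction is allowed. The choice $\gamma=1$ is the probability flow ODE (PF-ODE) [11]. The choice $\gamma=2-\rho$ is the decoder of [1], in the variables $y=z/\sqrt{\bar\alpha}$ and $s=(1-\bar\alpha)/\bar\alpha$.

### B. Reverse Channel Coding

The encoder computes $U$ from $X$. It conveys $Z=U+\sqrt tN$, with $N\sim\mathcal N(0,I)$, by reverse channel coding (RCC) with reference $q_t$. We define the rate as
$$
R=\tfrac1d\,\mathbb E\,\mathrm{KL}\big(\mathcal N(U,tI)\,\|\,q_t\big)\ \ge\ \tfrac1dI(X;Z).\tag{3}
$$
With common randomness, an expected length of $B+\log_2(B+1)+5$ bits is achievable, where $B=dR/\log2$ [3, Eq. (4)]. Thus (3) includes the cost of using the pre-trained model as the entropy model.

### C. Linear Schemes and the Matched Model

Suppose each eigendirection is multiplied by a nonnegative gain to have variance $v(\lambda)$, receives noise of variance $t$, and is then scaled in the same way to variance $\hat\lambda(\lambda)$. Per dimension, the information rate, distortion and perception are
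$$
\Big\langle\tfrac12\log\big(1+\tfrac vt\big)\Big\rangle,\qquad
\Big\langle\lambda+\hat\lambda-2\sqrt{\tfrac{\lambda\hat\lambda v}{v+t}}\Big\rangle,\qquad
\Big\langle\big(\sqrt\lambda-\sqrt{\hat\lambda}\big)^2\Big\rangle.\tag{4}
$$
With a matched model, (2) is linear. The scheme of [1] then has $v=\lambda$ and $\hat\lambda=\lambda\big(\frac{\lambda}{\lambda+t}\big)^{1-\rho}$, and $\rho=0$ gives the minimum mean squared error (MMSE) estimate.

## III. Score Scaling With a Rich Model

### A. Rich Models and Their Variance Dynamics

An *attenuation* is a nondecreasing function $h$ on $(0,L]$ with $0\le h(\lambda)\le\lambda$. Let $0<\epsilon\le1$. We call a model $q=\sum_{j=1}^Jw_j\mathcal N(\mu_j,\Sigma_j)$ **$\epsilon$-rich** for $X$ if

1. $\log J\le\epsilon d$, and
2. for every attenuation $h$, some component has $\mu_j=\mu$, $\|\Sigma_j-h(\Sigma)\|\le\epsilon$ and $w_j\ge e^{-\epsilon d}$.

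The remaining components are arbitrary. They may have other means, other eigenvectors, or singular covariances.

*Remark 1:* Take any $M$ Gaussian sources with spectra in $(0,L]$. Rounding attenuations down to multiples of $\epsilon$ produces at most $(d+1)^{L/\epsilon}$ covariances per source. Their uniform mixture is $\epsilon$-rich for all $M$ sources when
$$
\epsilon=\frac{\log M}d+\sqrt{\frac{L\log(d+1)}d}\le 1.
$$
So one model can serve $e^{o(d)}$ unrelated sources with $\epsilon\to0$.

Call $v:(0,L]\to(0,\infty)$ *admissible at level $s$* if it is nondecreasing and $v(\lambda)\le\lambda+s$. In that case $(v-s)_+$ is an attenuation. The next lemma says that a rich model fits the covariance of its input, subject to the floor $sI$.

**Lemma 1.** *Let $q$ be $\epsilon$-rich, $s\in[\delta,1/\delta]$, and $v$ admissible at level $s$. Let $\bar Y\sim\mathcal N(0,v(\Sigma))$, and let $Y$ be any square-integrable vector on the same probability space. Then*
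$$
\mathbb E\big\|\nabla\log q_s(Y)+\max(v(\Sigma),sI)^{-1}\bar Y\big\|^2\le C\big(\mathbb E\|Y-\bar Y\|^2+\epsilon d\big),
$$
*where $C$ depends only on $\delta$ and $L$.*

*Proof:* See Appendix A. ∎

Let $V^\gamma_{a\to b}$ be the solution map of the scalar equation
$$
\frac{dv}{ds}=\gamma(s)\min\Big(1,\frac vs\Big).\tag{5}
$$
It is an increasing homeomorphism of $[0,\infty)$.

**Theorem 2.** *Let $q$ be $\epsilon$-rich and $a,b\in[\delta,1/\delta]$. Suppose $v_s=V^\gamma_{a\to s}\circ v_a$ is admissible at every level $s$ between $a$ and $b$. For $\bar Y\sim\mathcal N(0,v_a(\Sigma))$ and any square-integrable $Y$,*
$$
\mathbb E\big\|S^\gamma_{a\to b}(Y)-(v_b/v_a)^{1/2}(\Sigma)\,\bar Y\big\|^2\le C\big(\mathbb E\|Y-\bar Y\|^2+\epsilon d\big),
$$
*where $C$ depends only on $\delta$, $L$ and $\sup|\gamma|$.*

*Proof:* The score is smooth and has linear growth, so $Y_s=S^\gamma_{a\to s}(Y)$ exists and has bounded second moment. By (5), the vector $\bar Y_s=(v_s/v_a)^{1/2}(\Sigma)\bar Y\sim\mathcal N(0,v_s(\Sigma))$ satisfies
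$$
\frac{d\bar Y_s}{ds}=\frac{\gamma(s)}2\max(v_s(\Sigma),sI)^{-1}\bar Y_s .
$$
Put $e(s)=\mathbb E\|Y_s-\bar Y_s\|^2$. Subtracting from (2) and applying Cauchy–Schwarz and Lemma 1 gives $e(s)\le2e(a)+C\big|\int_a^s(e(u)+\epsilon d)\,du\big|$. Grönwall's inequality completes the proof. ∎

If $v_a$ is admissible at level $a$, the hypothesis holds in each of these cases:

- (i) $b<a$, $\gamma\ge0$ and $v_a\le\lambda+b$;
- (ii) $b<a$ and $\gamma\ge1$;
- (iii) $b>a$ and $\gamma\le1$.

In case (i), $v_s$ does not increase along the pass. In the other two, $(v_s-s)_+$ does not increase, since $\frac d{ds}(v_s-s)=\gamma-1$ whenever $v_s>s$.

### B. Distortion and Perception Under Constant Scaling

Our schemes use noise levels in $[\delta,1/\delta]$, with $\delta$ small enough that this interval contains $t$. We say that a scheme **realizes** $(v,\hat\lambda)$ if, for every $\epsilon$-rich model, its rate (3) is at most the first entry of (4), and its distortion and perception equal the other two entries, all up to an error
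$$
\omega(\delta)+C_\delta\sqrt\epsilon,\qquad \omega(\delta)\to0\ \text{ as }\delta\to0.
$$
Here $\omega$ and $C_\delta$ may depend on $L$ and on the scheme's parameters, but not on $d$, $\Sigma$ or $q$.

**Corollary 3.** *For $\rho\in[0,1]$, the scheme of [1], namely $U=X$ and $\hat X=S^{2-\rho}_{t\to\delta}(Z)$, realizes*
$$
v=\lambda,\qquad\hat\lambda=\big(\lambda-(1-\rho)t\big)_+.\tag{6}
$$

*Proof:* See Appendix B. ∎

The decoder subtracts $(2-\rho)t$ from the observed power $\lambda+t$ and clips at zero. This is the power spectral subtraction rule of speech enhancement [12], with over-subtraction factor $2-\rho$.

The distortion in one direction is
$$
\frac{\lambda t}{\lambda+t}+\Big(\sqrt{\hat\lambda}-\frac\lambda{\sqrt{\lambda+t}}\Big)^2,
$$
which is minimized at $\rho=t/(\lambda+t)$. Hence $\rho=t/(\lambda_{\max}+t)$ is strictly better than $\rho=0$ in both distortion and perception. For example, if $\Sigma=tI$, the decoder with $\rho=0$ receives half a bit per dimension and returns the prior mean. Its distortion is $t$, while $\rho=1$ gives $(2-\sqrt2)t$ with perfect realism.

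*Remark 2:* Score-matching error does not detect this effect. Lemma 1 with $v=\lambda+s$ shows that on noised source samples, a rich model has the source's score up to squared error $O(\epsilon)$ per dimension. Moreover, if $q$ is $\epsilon$-rich, then $0.99\,p_X+0.01\,q$ is $(\epsilon+5/d)$-rich.

Natural images have power spectra close to $|k|^{-2}$ [13]. For two-dimensional frequencies $k$, this corresponds to an eigenvalue density proportional to $\lambda^{-2}$.

**Proposition 4.** *Evaluate (4) for the pair (6), averaging with density proportional to $\lambda^{-2}$ on $[\lambda_-,\lambda_+]$. As $\lambda_-/t\to0$ and $\lambda_+/t\to\infty$, every minimizer of the distortion over $\rho\in[0,1]$ tends to*
$$
\rho^\star=1-\frac1{4u^2}\approx0.816,\qquad\text{where }\tan u=2u,\ u\in(0,\pi/2).
$$

*Proof:* See Appendix C. ∎

## IV. Traversing the Vector RDP Function: Optimality and Algorithm

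### A. Realizing a Convex Spectral Map

Equation (5) is multiplicative below the line $v=s$ and additive above it. Different eigenvalues cross this line at different levels, which allows one scalar schedule to treat them differently.

**Lemma 5.** *Let $F$ be continuous and convex on $[0,\infty)$, with $F(0)=0$. Suppose that on $(0,\infty)$ it is $C^2$, with $F'>0$ and $F'(\infty)=1$. Define a schedule by*
$$
\gamma_F\big(xF'(x)\big)=\frac{xF''(x)}{F'(x)+xF''(x)}\in[0,1),\qquad x>0.\tag{7}
$$
*As $\delta\to0$, $V^{\gamma_F}_{1/\delta\to\delta}\to F$ and $V^{\gamma_F}_{\delta\to1/\delta}\to F^{-1}$, uniformly on bounded sets.*

*Proof:* The map $s=xF'(x)$ is an increasing bijection of $(0,\infty)$. For $\lambda>0$, set
$$
v=\begin{cases}\lambda F'(x),&x\ge\lambda,\\ F(\lambda)-F(x)+xF'(x),&x\le\lambda.\end{cases}
$$
On the first branch, $v\le s$ and $dv/ds=\gamma_F\lambda/x=\gamma_Fv/s$. On the second, $v\ge s$ and $dv/ds=\gamma_F$. So $v$ solves (5).

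Let $x_0$ and $x_1$ correspond to $s=\delta$ and $s=1/\delta$. For small $\delta$, the solution labeled $\lambda'=\lambda/F'(x_1)$ starts at $\lambda$ and ends at $F(\lambda')-F(x_0)+\delta$, which tends to $F(\lambda)$. All these maps, and $F$, are increasing homeomorphisms of $[0,\infty)$. Pointwise convergence therefore gives locally uniform convergence of the maps and their inverses. ∎

### B. The Codec and Its Optimality

The codec has a noise level $t>0$ and a perception parameter $\theta\in[0,1]$. Define
$$
\Lambda(v)=\Big(\frac{1-\theta}{\sqrt{v(v+t)}}+\frac\theta{v+t}\Big)^{-1},\qquad
\hat\Lambda(v)=(1-\theta)\sqrt{v(v+t)}+\theta v.\tag{8}
$$
These are weighted harmonic and arithmetic means of increasing concave functions, so both are increasing and concave. For $\theta<1$, both vanish at $0$ and have slope tending to $1$. Their inverses $F=\Lambda^{-1}$ and $G=\hat\Lambda^{-1}$ thus satisfy Lemma 5, and (7) defines $\gamma_F$ and $\gamma_G$.

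For $\theta=1$, set $F(\lambda)=(\lambda-t)_+$, $\gamma_F=\mathbf 1_{\{s\le t\}}$ and $\gamma_G=0$.

> **Algorithm 1: Encoder**
> 1. Compute $U=S^{\gamma_F}_{1/\delta\to\delta}(X)$.
> 2. Send $Z\sim\mathcal N(U,tI)$ by RCC with reference $q_t$.
>
> **Algorithm 2: Decoder**
> 1. Recover $Z$ and run the PF-ODE to obtain $W=S^1_{t\to\delta}(Z)$.
> 2. Output $\hat X=S^{\gamma_G}_{\delta\to1/\delta}(W)$.

Let $(R_{t,\theta},D_{t,\theta},P_{t,\theta})$ be the triple (4) for $v=F$ and $\hat\lambda=\hat\Lambda\circ F$.

**Theorem 6.** *For every $t>0$ and $\theta\in[0,1]$, Algorithms 1 and 2 realize $(F,\hat\Lambda\circ F)$, and*
$$
D_{t,\theta}=D^\star(R_{t,\theta},P_{t,\theta})\qquad\text{for every }\Sigma.
$$
*Moreover, for every $\Sigma$, $R>0$ and $P\ge0$, some $(t,\theta)$ satisfies $R_{t,\theta}=R$, $P_{t,\theta}\le P$ and $D_{t,\theta}=D^\star(R,P)$.*

*Proof:* See Appendix B for the first assertion. The RDP function itself is due to [6, Theorems 5 and 6]. Appendix D rederives it in the parametrization (8). ∎

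*Remark 3:* At $\theta=1$ the codec is
$$
\hat X=\Phi\big(\Phi(X)+\sqrt tN\big),\qquad\Phi=S^1_{t\to\delta}.
$$
Applying the ordinary DiffC decoder to the clean input before encoding therefore attains Shannon's rate-distortion function, with water level $t$. At $\theta=0$, which is perfect realism, the first and last passes are inverses of each other, and (7) gives
$$
\gamma_F(s)=\gamma_G(s)=\frac12\Big(1-\frac s{\sqrt{s^2+t^2}}\Big).
$$

### C. Comparison With a Matched Model

With a matched model, a pass is a linear filter. It may start or end at $0$ or $\infty$, provided $\int|\gamma(s)|\frac{ds}{1+s}<\infty$. We allow all such passes.

**Proposition 7.** *Let the model be $q=\mathcal N(0,\Sigma)$.*

*(a) For $\theta\in[0,1)$, let*
$$
\rho(s)=1-\frac2\pi\arctan\Big(\frac\theta{1-\theta}\sqrt{\frac s{t-s}}\Big).
$$
*Then $S^{2-\rho}_{t\to0}$ has gain $(1-\theta)r+\theta r^2$, where $r=\sqrt{\lambda/(\lambda+t)}$. For every $\Sigma$, this is the DP-optimal interpolation [4] between the perfect-realism and MMSE estimators from $X+\sqrt tN$.*

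*(b) Fix a noise level, finitely many encoder and decoder passes, and $0<\ell<L$. Some $\Sigma$ with spectrum in $[\ell,L]$ has $D>D^\star(R,P)$, even if the rate is counted only as $I(X;Z)/d$. The gap is unchanged when $\Sigma$ is replaced by $\Sigma\otimes I_m$.*

*Proof:* See Appendix E. ∎

Part (a) removes the per-dimension parameters from [1, Theorem 3]. Part (b) shows that Theorem 6 depends on the model containing sources other than the one being coded.

## V. Discussions

**On Trained Networks:** We assume exact scores and Gaussian sources, and we have not tested whether trained networks behave like rich models. The constants $C_\delta$ come from Grönwall's inequality and are large. The theorems describe the high-dimensional limit and give no useful numerical bound at a fixed resolution.

**On the Useful Range of $\rho$:** The latent diffusion experiments in [1] use $\rho\ge0.7$, and the MSE in their Table III flattens as $\rho$ decreases to $0.83$. This is compatible with Proposition 4 but does not test it, since the table stops there. The distinguishing prediction is that the MSE rises again at smaller $\rho$, whereas for a matched model it falls all the way to $\rho=0$.

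**On Choosing the Parameters:** Every $(t,\theta)$ gives an optimal operating point for every covariance. Which point it gives depends on the spectrum, just as the rate at a given water level does.

## VI. Conclusions

For a model trained on a rich Gaussian population, score scaling acts on the spectrum through the scalar equation (5). A constant scale performs spectral subtraction, and $\rho=0$ overshoots the MMSE estimate. The schedules (7) use the same dynamics to attain the vector Gaussian RDP function with isotropic noise, which scalar schedules cannot do with a matched model.

## Appendix A: Proof of Lemma 1

Put $\Gamma=v(\Sigma)$ and $K=L+1/\delta$, so that $\Gamma\preceq KI$ and $\delta\le1\le K$. Let
$$
A=\max(\Gamma,sI)^{-1},\qquad A_j=(\Sigma_j+sI)^{-1},\qquad\Delta_j=A_j-A.
$$
Both $A$ and $A_j$ lie between $0$ and $I/s$, so $\|\Delta_j\|\le1/\delta$. Let $\phi_j$ be the log density ratio of $\mathcal N(\mu_j,A_j^{-1})$ to $\mathcal N(0,A^{-1})$. Then $\nabla\phi_j(y)=-\Delta_jy+A_j\mu_j$, and
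$$
g_j:=\mathbb E\|\nabla\phi_j(\bar Y)\|^2\le K\|\Delta_j\|_F^2+\|A_j\mu_j\|^2.
$$

*1) A component with a different score has low expected likelihood.* We have
$$
-2\,\mathbb E\phi_j(\bar Y)=\operatorname{Tr}(\Delta_j\Gamma)-\log\det A_j+\log\det A+\mu_j^\top A_j\mu_j.
$$
At a point $B$ on the segment from $A$ to $A_j$, the second derivative of $-\log\det$ is $\operatorname{Tr}(B^{-1}\Delta_jB^{-1}\Delta_j)\ge\delta^2\|\Delta_j\|_F^2$. Since $A^{-1}-\Gamma=(sI-\Gamma)_+$, Taylor's formula gives
$$
-2\,\mathbb E\phi_j(\bar Y)\ge\operatorname{Tr}\big((A-A_j)(sI-\Gamma)_+\big)+\tfrac{\delta^2}2\|\Delta_j\|_F^2+\delta\|A_j\mu_j\|^2.
$$
On the range of $(sI-\Gamma)_+$ we have $A=I/s$. The trace therefore equals $\operatorname{Tr}\big((I/s-A_j)(sI-\Gamma)_+\big)\ge0$. With $\beta=\delta^2/(8K)$, it follows that
$$
\mathbb E\phi_j(\bar Y)\le-2\beta g_j.\tag{9}
$$

*2) A bound uniform over components.* Let $\xi\sim\mathcal N(0,I)$ and $Q=b^\top\xi+\frac12(\xi^\top H\xi-\operatorname{Tr}H)$, where $H$ is symmetric and $\|H\|\le\frac12$. In an eigenbasis of $H$, with eigenvalues $h_i$,
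$$
\log\mathbb Ee^Q=\sum_i\Big[\frac{b_i^2}{2(1-h_i)}-\frac{\log(1-h_i)+h_i}2\Big]\le\|b\|^2+\|H\|_F^2=\mathbb E\|\nabla Q\|^2.\tag{10}
$$
The function $\psi_j=\phi_j+\beta\|\nabla\phi_j\|^2$ is quadratic, and $\mathbb E\psi_j(\bar Y)\le-\beta g_j$ by (9). Also $\nabla\psi_j=(I-2\beta\Delta_j)\nabla\phi_j$, with $\|I-2\beta\Delta_j\|\le2$.

Write $\bar Y=\Gamma^{1/2}\xi$. As a function of $\xi$, $\psi_j$ has Hessian norm at most $2K/\delta$ and mean squared gradient at most $4Kg_j$. Take $\alpha=\beta/(4K)$. Then (10) applies to $\alpha(\psi_j-\mathbb E\psi_j)$ and gives
$$
\log\mathbb Ee^{\alpha\psi_j(\bar Y)}\le-\alpha\beta g_j+4K\alpha^2g_j=0.
$$
By Jensen's inequality, $\Psi=\max_j\psi_j(\bar Y)$ satisfies $\mathbb E\Psi\le(\log J)/\alpha\le\epsilon d/\alpha$.

*3) The posterior at $Y$.* Let $e=Y-\bar Y$ and $a_j=\|\nabla\phi_j(\bar Y)\|$. Let $\pi_j\propto w_j\exp\phi_j(Y)$ be the posterior weights. Expanding around $\bar Y$,
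$$
\phi_j(Y)\le\Psi-\beta a_j^2+a_j\|e\|+\frac{\|e\|^2}{2\delta}\le\Psi-\frac\beta2a_j^2+C\|e\|^2.\tag{11}
$$
Richness, applied to $(v-s)_+$, supplies a centered component $*$ with $w_*\ge \exp(-\epsilon d)$ and $\|A_*^{-1}-A^{-1}\|\le\epsilon$. Hence $\|\Delta_*\|\le\epsilon/\delta^2$ and $|\log\det A_*-\log\det A|\le\epsilon d/\delta$. Therefore
$$
\sum_j\pi_j\phi_j(Y)=\mathrm{KL}(\pi\|w)+\log\sum_jw_j\exp\phi_j(Y)\ge\log w_*+\phi_*(Y)\ge-C\epsilon\big(d+\|Y\|^2\big).
$$
Average (11) over $\pi$ and compare with this bound. Using $\mathbb E\|Y\|^2\le2Kd+2\mathbb E\|e\|^2$, we obtain
$$
\mathbb E\sum_j\pi_ja_j^2\le C\big(\mathbb E\|e\|^2+\epsilon d\big).
$$
Finally, $\nabla\log q_s(Y)+A\bar Y=\sum_j\pi_j\big(\nabla\phi_j(\bar Y)-A_je\big)$. The lemma follows from Jensen's inequality and $\|A_j\|\le1/\delta$. ∎

## Appendix B: Proof of Corollary 3 and Achievability in Theorem 6

*1) From approximation to performance.* Suppose a linear scheme as in Section II-C is driven by the same $(X,N)$, and that its encoder variance $h$ is an attenuation. Suppose also that its variables $\bar U,\bar X$ satisfy
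$$
\mathbb E\|U-\bar U\|^2+\mathbb E\|\hat X-\bar X\|^2\le C_\delta\epsilon d.\tag{12}
$$
By the triangle inequalities in $L^2$ and $W_2$, the distortion and perception of the two schemes differ by at most $C_\delta\sqrt\epsilon$.

For the rate, let $*$ be the component approximating $h(\Sigma)$, and put $B=\Sigma_*+tI$. Since $q_t\ge e^{-\epsilon d}\mathcal N(0,B)$ pointwise,
$$
dR\le\epsilon d+\tfrac12\Big[\log\det(B/t)+t\operatorname{Tr}B^{-1}+\mathbb E\,U^\top B^{-1}U-d\Big].
$$
Replacing $U$ by $\bar U$ and $B$ by $h(\Sigma)+tI$ changes the bracket by at most $C_\delta\sqrt\epsilon\,d$. After this replacement it equals $\sum_i\log(1+h(\lambda_i)/t)$.

The expressions in (4) are continuous in $(\lambda,v,\hat\lambda)$. It therefore suffices to prove (12) for linear schemes whose variances converge to the claimed ones, uniformly on $(0,L]$, as $\delta\to0$.

*2) Corollary 3.* Apply Theorem 2, case (ii), with $v_t=\lambda+t$ and $Y=\bar Y=Z$. This gives (12). While $v_s>s$, equation (5) gives $v_s-s=\lambda-(1-\rho)(t-s)$. Once $v_s\le s$, this remains true for the rest of the pass. Thus
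$$
(v_\delta-\delta)_+=\big(\lambda-(1-\rho)(t-\delta)\big)_+,
$$
and $v_\delta$ is within $2\delta$ of the value $\hat\lambda$ in (6).

*3) Theorem 6.* Apply Theorem 2 to the three passes in turn, using cases (i), (ii) and (iii). This gives (12). The linear counterparts of $U,Z,W,\hat X$ have variances
$$
F_\delta:=V^{\gamma_F}_{1/\delta\to\delta},\qquad F_\delta+t,\qquad F_\delta+\delta,\qquad V^{\gamma_G}_{\delta\to1/\delta}\circ(F_\delta+\delta),
$$
and $F_\delta$ is an attenuation. For $\theta<1$, Lemma 5 shows that the first and last converge uniformly to $F$ and $\hat\Lambda\circ F$. For $\theta=1$, equation (5) gives $F_\delta(\lambda)=(\lambda-t)_++\delta\min(1,\lambda/t)$, and both the last pass and $\hat\Lambda$ are the identity. ∎

## Appendix C: Proof of Proposition 4

By scaling, take $t=1$, and put $a=1-\rho$. Up to a positive factor, the distortion is
$$
\mathcal E(a)=\int_{\lambda_-}^{\lambda_+}\Big[\lambda+(\lambda-a)_+-2\lambda\sqrt{\frac{(\lambda-a)_+}{\lambda+1}}\Big]\frac{d\lambda}{\lambda^2}.
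$$
This function is absolutely continuous, with
$$
\mathcal E'(a)=\int_{\max(a,\lambda_-)}^{\lambda_+}\Big[\frac\lambda{\sqrt{(\lambda-a)(\lambda+1)}}-1\Big]\frac{d\lambda}{\lambda^2}.
$$
For $a\in[\lambda_-,1]$, extending the integral to infinity changes it by $O(\lambda_+^{-2})$, uniformly in $a$. With $x=1/\lambda$, the extended integral is
$$
\int_0^{1/a}\frac{dx}{\sqrt{(1-ax)(1+x)}}-\frac1a=\frac1a\Big(\frac{2u}{\tan u}-1\Big),\qquad u=\arctan a^{-1/2}.
$$
The bracket increases strictly in $a$, from $-1$ to $\pi/2-1$. It vanishes when $\tan u=2u$, that is, at $a^\star=1/(4u^2)$ with $u\approx1.1656$.

For $a<\lambda_-$, monotonicity of the integrand gives $\mathcal E'(a)\le\mathcal E'(\lambda_-)$. So for each $\eta>0$, eventually $\mathcal E'<0$ below $a^\star-\eta$ and $\mathcal E'>0$ above $a^\star+\eta$. ∎

## Appendix D: Converse and Coverage in Theorem 6

*1) Converse.* Work in the eigenbasis of $\Sigma$. For any square-integrable $\hat X$, put
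$$
f_i=\big(\mathbb E\hat X_i^2/\lambda_i\big)^{1/2},\qquad r_i=\frac{|\mathbb EX_i\hat X_i|}{\lambda_if_i},
$$
with $r_i=0$ if $f_i=0$. The best multiple of $\hat X_i$ estimates $X_i$ with error $\lambda_i(1-r_i^2)$. Independence of the $X_i$ and the scalar Gaussian rate-distortion bound give
$$
\tfrac1dI(X;\hat X)\ge\big\langle-\tfrac12\log(1-r^2)\big\rangle.
$$
Expanding the square and applying Cauchy–Schwarz give
$$
D\ge\big\langle\lambda[1-r^2+(f-r)^2]\big\rangle,\qquad P\ge\big\langle\lambda(1-f)^2\big\rangle.
$$
For $\theta>0$, the minimum over $f$ of $(f-r)^2+\frac{1-\theta}\theta(1-f)^2$ is $(1-\theta)(1-r)^2$, attained at $f=1-\theta+\theta r$. Hence
$$
\frac{2t}dI(X;\hat X)+D+\frac{1-\theta}\theta P\ \ge\ \Big\langle-t\log(1-r^2)+\lambda\big[1-r^2+(1-\theta)(1-r)^2\big]\Big\rangle.\tag{13}
$$
For $\theta=0$, we impose $P=0$, which forces $f_i=1$. Then (13) holds without the $P$ term.

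Write $r^2=v/(v+t)$ and $f=1-\theta+\theta r$. Then $\Lambda(v)=\sqrt{v(v+t)}/f$ and $\hat\Lambda(v)=f^2\Lambda(v)$. The derivative in $r$ of the summand in (13) is
$$
\frac{2tr}{1-r^2}-2\lambda f=2f\,\big(\Lambda(v)-\lambda\big).\tag{14}
$$
Since $\Lambda$ is increasing, the unique minimizer is $v=F(\lambda)$, and there $\lambda f^2=\hat\Lambda(F(\lambda))$. The linear scheme $(F,\hat\Lambda\circ F)$ thus attains the minimum in (13). Any reconstruction with no larger rate and perception has $D\ge D_{t,\theta}$.

*2) Coverage.* The minimizer $r$ is unique, and hence continuous in $(t,\theta)$. By (14), it decreases in $t$ from $1$ to $0$, strictly while it is positive. For each $R>0$ there is therefore a unique $t(\theta)$ with $R_{t(\theta),\theta}=R$, and $t(\theta)$ is continuous.

The function $P_{t(\theta),\theta}$ is continuous and vanishes at $\theta=0$, so it takes every value in $[0,P_{t(1),1}]$. For larger $P$, the choice $\theta=1$ is optimal, because (13) then has no perception term. ∎

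## Appendix E: Proof of Proposition 7

With a matched model, $S^\gamma_{a\to b}$ has gain $\exp\int_a^b\frac{\gamma(s)\,ds}{2(\lambda+s)}$.

*(a)* Put $k=\theta/(1-\theta)$ and $u=\sqrt{s/(t-s)}$, so that $\frac{\lambda+s}{\lambda+t}=\frac{r^2+u^2}{1+u^2}$. The gain is $re^{-T(k)}$, where
$$
T(k)=\frac2\pi\int_0^\infty u\arctan(ku)\Big(\frac1{r^2+u^2}-\frac1{1+u^2}\Big)du.
$$
Since $\int_0^\infty\frac{u^2\,du}{(1+k^2u^2)(r^2+u^2)}=\frac\pi{2k(1+kr)}$, we get $T'(k)=\frac1{1+k}-\frac r{1+kr}$. As $T(0)=0$, it follows that $e^{-T(k)}=\frac{1+kr}{1+k}=1-\theta+\theta r$.

*(b)* Let $t'$ be the noise level. The signal-to-noise ratio in a direction of variance $\lambda$ is
$$
\kappa(\lambda)=\frac\lambda{t'}\exp\int_0^\infty\frac{c(s)}{\lambda+s}\,ds,
$$
where $c$ is a signed sum of the encoder schedules. This function is positive on $(0,\infty)$ and holomorphic on $\Omega=\mathbb C\setminus(-\infty,0]$. The correlation between source and reconstruction is $r=\sqrt{\kappa/(1+\kappa)}\in(0,1)$.

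Suppose the codec is optimal for every $\Sigma$ with spectrum in $[\ell,L]$. Take $n$ equally spaced eigenvalues from $\ell$ to $L$. By the coverage argument, the codec attains the minimum in (13) for some $(t_n,\theta_n)$. By (14), each of these eigenvalues satisfies
$$
t\,r(\lambda)=\lambda\big(1-r(\lambda)^2\big)\big(1-\theta+\theta r(\lambda)\big)\tag{15}
$$
with $(t,\theta)=(t_n,\theta_n)$. The equation at $\lambda=\ell$ bounds $t_n$ away from $0$ and $\infty$. Passing to a subsequence gives one pair $(t,\theta)$ for which (15) holds on $[\ell,L]$, and hence on $(0,\infty)$ by analyticity.

If $\theta=1$, then $\kappa=\lambda/t-1$, which contradicts positivity.

If $\theta<1$, then (15) gives $(1-\theta)r=t\kappa/\lambda-\theta\kappa/(1+\kappa)$. So $r$ extends meromorphically to $\Omega$ and satisfies (15) there. It has no poles, because the right side of (15) has degree at least two in $r$. It cannot be real at a nonreal $\lambda$, since that would force both $r=0$ and $(1-r^2)(1-\theta+\theta r)=0$.

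On $(0,\infty)$, equation (15) shows that $r$ is increasing, with $r(0+)=0$. Hence $r$ maps the upper half-plane into itself. A nonnegative function on $(0,\infty)$ with a finite limit at $0$ and such an extension is a complete Bernstein function [14, Theorem 6.2]. In particular, $r''\le0$ and $r'''\ge0$ on $(0,\infty)$.

Now put $x=\lambda/t$ and apply the implicit function theorem to (15) at $x=0$. For $0<\theta<1$,
$$
r=(1-\theta)x+\theta(1-\theta)x^2+\cdots,
$$
which violates $r''\le0$. For $\theta=0$, we have $r=x-x^3+\cdots$, which violates $r'''\ge0$. So some $\Sigma$ has a positive gap.

Finally, the codec's performance and $D^\star$ depend only on the empirical distribution of the eigenvalues. The gap is therefore the same for $\Sigma\otimes I_m$. ∎
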